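# Instance-Optimal Data-Efficient Learning via Spectral Sampling: Clustering and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every dataset, how closely a model trained on a few selected examples can reproduce the model trained on all $n$ examples, when the gradient of the loss is Hölder continuous in a known embedding. The answer is given by a semidefinite program whose value we call the *spread* of the dataset.

Our polynomial-time algorithm reads only the embeddings and selects $(1+\varepsilon)s+2$ weighted examples. Its worst-case error is within a factor $O(\varepsilon^{-5/2})$ of that of any randomized, adaptive algorithm with $s$ queries, even one designed for the given dataset. This holds for gradient descent on smooth non-convex losses and for strongly convex minimization, whenever the model has at least $\ln n$ parameters. For Euclidean distances, we also show that the $k$-median cost describes the optimal error up to a factor $O(\sqrt{\log k})$, and that this factor is tight.

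## 1 Introduction

Training a large model on all available data is often unaffordable. Data selection asks for a small weighted subset on which training gives nearly the same model. Labels and model evaluations are expensive, so the subset should be found mostly from cheap information, such as embeddings.

Sener and Savarese [SS18] proposed selecting a $k$-center solution of the embeddings. Axiotis et al. [ACH+24] combined $(k,z)$-clustering with sensitivity sampling. For a loss with Hölder constant $\lambda$ and average value $\bar\ell$, they use $k$ queries and $O(k)$ samples to estimate $\bar\ell$ within $O((\bar\ell+\lambda\Phi_k)/\sqrt k)$, where $\Phi_k$ is the average clustering cost. This leaves three questions open.

(1) The guarantee concerns the loss of the current model, whereas the stated goal is to preserve the outcome of training. *How close is the model trained on the sample to the model trained on everything?*

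(2) Their lower bound concerns uniform sampling on one dataset, and later work argues for low-rank structure in place of clustering [CKM+26]. *Which property of a given dataset determines the best possible error?*

(3) Their algorithms query the model before sampling, possibly over several rounds. *How much can queries and adaptivity help?*

### 1.1 Our Approach and Contribution

Let $\mathcal D$ be a set of $n\ge2$ examples with positive probability weights $\mu$, usually uniform. We are given a symmetric dissimilarity $d$, with $d(x,x)=0$ and $d(x,y)>0$ for $x\ne y$. The main example is $d(x,y)=\|E(x)-E(y)\|^z$ for an embedding $E$ and any $z>0$. The triangle inequality is not required.

A map $G$ from $\mathcal D$ to a Euclidean space is *$\lambda$-Lipschitz* if $\|G(x)-G(y)\|\le\lambda d(x,y)$ for all $x,y$. For weights $w$, we write $w(G)=\sum_xw(x)G(x)$.

Training is driven by gradients, so we impose regularity on them, as in [MBL20].

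**Assumption 1.** The loss $\ell(\theta,x)$ is differentiable in $\theta\in\mathbb R^p$. For every $\theta$, the map $x\mapsto\nabla_\theta\ell(\theta,x)$ is $\lambda$-Lipschitz.

Let $\theta(w)$ be the model trained with weights $w$, by gradient descent or by strongly convex minimization. Section 2.2 defines the *admissible* losses for each procedure, and an explicit factor $K$ that does not depend on the dataset. For example, $K=\lambda/\alpha$ for $\alpha$-strongly convex minimization.

The dataset enters through the following quantity.

**Definition 2 (Spread).** For a map $H$ from $\mathcal D$ to a Euclidean space, let
$$M_H=\sum_x\mu(x)\frac{H(x)H(x)^\top}{\|H(x)\|},$$
with $0/0=0$. Thus $\operatorname{tr}M_H=\mu(\|H\|)$. For real $k>1$, call $H$ *$k$-balanced* if $\|M_H\|_{\rm op}\le\operatorname{tr}(M_H)/k$. The *$k$-spread* of the dataset is
$$\sigma_k=\max\{\mu(\|H\|):\ H\text{ is 1-Lipschitz and }k\text{-balanced}\}.$$

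In words, $\sigma_k$ is the largest average norm of a contraction of the data in which no direction carries more than a $1/k$ share. Our main theorem answers all three questions.

**Theorem 3.** Let $s\ge1$ be an integer, $\varepsilon\in(0,1]$ and $k=(1+\varepsilon/5)s$. The following hold for every dataset $(\mathcal D,\mu,d)$ and both training procedures.

1. A polynomial-time algorithm that makes no queries to $\ell$ outputs a random probability vector $w$, supported on at most $(1+\varepsilon)s+2$ examples, such that every admissible loss satisfies
$$\big(\mathbb E\|\theta(w)-\theta(\mu)\|^2\big)^{1/2}\le\frac{13}{\varepsilon^{3/2}}\cdot\frac{K\sigma_k}{\sqrt s}.$$
2. Suppose $p\ge\ln n$. For every randomized adaptive algorithm that queries $s$ examples and outputs any $\hat\theta\in\mathbb R^p$, there is an admissible loss for which, with probability at least $2/3$,
$$\|\hat\theta-\theta(\mu)\|\ge\frac{\varepsilon}{336}\cdot\frac{K\sigma_k}{\sqrt s}.$$

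Both bounds contain the same quantity $K\sigma_k/\sqrt s$. The algorithm is therefore *instance-optimal*: on each dataset, with slightly more examples, its worst-case error over losses is optimal up to a constant. The sample does not depend on $\lambda$, the model or the training procedure. Adaptivity gains at most a constant factor over it.

We next compare spread with clustering. Call $d$ *Euclidean* if $(\mathcal D,d)$ is isometric to a subset of a Euclidean space. This includes $\|E(x)-E(y)\|^z$ for all $z\le1$ [Sch38].

**Theorem 4.** For every integer $k\ge2$ we have $\sigma_{2k}\le2\Phi_k$. If $d$ is Euclidean, then also
$$\sigma_k\ge\frac{\Phi_{2k}}{23\sqrt{\ln(4k)}}.$$
For infinitely many $k$ there is a Euclidean dataset with $\sigma_k\le7$ and $\Phi_{2k}=\Omega(\sqrt{\log k})$.

Consequently, a simple clustering-based sample of size $O(s)$ is within $O(\sqrt{\log(2s)})$ of optimal on every Euclidean dataset (Section 3.2.2). This is useful because the algorithm of Theorem 3 solves semidefinite programs on $n\times n$ matrices, which is costly at large scale. Section 4 gives matching bounds for the excess risk, at the price of a $\log\log s$ factor in the sample size.

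Appendix A.1 discusses related work and the origin of our tools. Appendix B contains all proofs.

## 2 Problem Formulation

### 2.1 Our Model

**Definition 5 (Data selection for training).**

- **Input:** a dataset $(\mathcal D,\mu,d)$, a training procedure, a budget $s$, and oracle access to an admissible loss $\ell$.
- **Queries:** the algorithm chooses at most $s$ examples of $\mathcal D$, adaptively and possibly at random. Querying $x$ reveals the entire function $\ell(\cdot,x)$.
- **Output:** a model $\hat\theta$ for which $\|\hat\theta-\theta(\mu)\|$ is as small as possible.

The loss is fixed before the algorithm's random choices. Our lower bounds apply to all algorithms in this model. Our algorithms choose their examples in advance. When discussing running time, we treat semidefinite programs and eigendecompositions as solved exactly.

### 2.2 Assumptions on $\ell$

Write $F_w(\theta)=\sum_xw(x)\ell(\theta,x)$. A loss is *admissible* if it satisfies Assumption 1 and the condition for the chosen procedure.

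**Gradient descent.** Fix a step size $\eta>0$, a horizon $T\ge1$ and $\rho>0$. We require each map $\theta\mapsto\theta-\eta\nabla\ell(\theta,x)$ to be $\rho$-Lipschitz on $\mathbb R^p$. Taking the initial model as the origin, set
$$\theta_0^w=0,\qquad\theta_{t+1}^w=\theta_t^w-\eta\nabla F_w(\theta_t^w),\qquad\theta(w)=\theta_T^w,\qquad K=\lambda\eta\sum_{t=0}^{T-1}\rho^t.$$
Every $\beta$-smooth loss, convex or not, meets this requirement with $\rho=1+\eta\beta$. If it is also convex and $\eta\le2/\beta$, one can take $\rho=1$. By Theorem 3, the growth of $K$ with $T$ is unavoidable.

**Strongly convex minimization.** Fix $\alpha>0$. We require each $\ell(\cdot,x)$ to be $\alpha$-strongly convex, and set $\theta(w)=\arg\min F_w$ and $K=\lambda/\alpha$. No bound on the smoothness is needed.

### 2.3 Clustering Preliminaries

The *cost* of a set of centers $C\subseteq\mathcal D$ is $\sum_x\mu(x)\min_{c\in C}d(x,c)$. We let $\Phi_k$ be the minimum cost over $|C|\le k$. This is the $k$-median cost for $d$, or the $(k,z)$-clustering cost when $d=\|E(x)-E(y)\|^z$.

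## 3 Algorithmic Results

We first reduce training to estimating the mean of a vector-valued Lipschitz map.

**Lemma 6.** The following hold for both training procedures.

(a) Suppose a random probability vector $w$ satisfies $\mathbb E\|w(G)-\mu(G)\|^2\le\Delta^2$ for each fixed 1-Lipschitz $G:\mathcal D\to\mathbb R^p$. Then $\mathbb E\|\theta(w)-\theta(\mu)\|^2\le K^2\Delta^2$ for each admissible loss.

(b) For each 1-Lipschitz $G:\mathcal D\to\mathbb R^p$ there is an admissible loss with $\theta(\mu)=K\mu(G)$, for which a query to $x$ reveals only $G(x)$.

Part (a) applies the guarantee to the gradients along the unknown full-data run, so no union bound over models is needed. It does need nonnegative weights that sum to one.

### 3.1 Lower Bound for the Adaptive Case

**Theorem 7.** Let $s,p\ge1$ be integers and $k>s$. For every randomized adaptive algorithm that estimates $\mu(G)$ from $s$ values of $G$, there is a 1-Lipschitz $G:\mathcal D\to\mathbb R^p$ on which, with probability at least $2/3$, its error is at least
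$$\frac{1-s/k}{14\big(1+3\sqrt{(\ln n)/p}\big)}\cdot\frac{\sigma_k}{\sqrt s}.$$

The proof lifts a balanced map $H$ to the rank-one matrices $HH^\top/\|H\|$. Their mean has a flat spectrum, whereas any combination of $s$ of them has rank at most $s$. A Gaussian projection turns this gap into uncertainty that adaptive queries cannot remove.

### 3.2 Non-Adaptive Algorithms

#### 3.2.1 The Spectral Algorithm

The dual of the spread is a weighted graph on the data, together with a score for each example. For edge weights $\omega_{xy}\ge0$, the Laplacian $L$ is defined by $f^\top Lf=\sum_{\{x,y\}}\omega_{xy}(f(x)-f(y))^2$.

**Lemma 8.** Let $1<k<n$. One semidefinite program yields $\sigma_k$, edge weights $\omega$ with Laplacian $L$, a positive diagonal matrix $A=\operatorname{diag}(a)$, and a matrix $Z\succeq0$, such that
$$\sum_{\{x,y\}}\omega_{xy}d(x,y)^2=1,\qquad A\preceq L+Z,\qquad\operatorname{tr}(A^{-1}Z)\le k,\qquad\sum_x\frac{\mu(x)^2}{a(x)}\le\sigma_k^2.$$

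The numbers $\mu(x)^2/a(x)$ act as sensitivities. We sample according to them while reproducing the low frequencies of the graph exactly. For this we use the following form of Bansal's sub-isotropic rounding [Ban19].

**Lemma 9.** Let $\delta\in(0,1]$ and $\kappa=1+1/\delta$. Let $u\ge\mu$ coordinatewise, and let $W\subseteq\mathbb R^{\mathcal D}$ be a subspace of codimension at most $m$, where $m\ge1$. In polynomial time one can sample $w\in\mu+W$ with $0\le w\le u$ such that fewer than $(1+\delta)m$ coordinates satisfy $0<w(x)<u(x)$, and
$$\mathbb Ew=\mu,\qquad\operatorname{Cov}(w)\preceq\kappa\operatorname{diag}\big(\mu(x)(u(x)-\mu(x))\big).$$

> **Algorithm 1: Spectral-Selection$(\mathcal D,\mu,d,k,\delta)$**
>
> 1. Compute $L$ and $A$ by Lemma 8. Set $Q=\sum_x\mu(x)^2/a(x)$ and $\kappa=1+1/\delta$.
> 2. Let $\Pi$ be the orthogonal projection onto the eigenvectors of $\tilde L=A^{-1/2}LA^{-1/2}$ with eigenvalue below $1/\kappa$.
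> 3. Set $u(x)=\mu(x)+\dfrac{Q\,a(x)}{\delta k\,\mu(x)}$.
> 4. Set $W=\{v:\ \Pi A^{-1/2}v=0,\ \sum_xv(x)/u(x)=0\}$.
> 5. **Output** the vector $w$ given by Lemma 9.

**Theorem 10.** Let $1<k<n$ and $\delta\in(0,1]$. Algorithm 1 outputs a probability vector $w$ with $\mathbb Ew=\mu$, supported on at most $(1+3\delta+\delta^2)k+2$ examples. Every map $G$ into a Euclidean space satisfies
$$\mathbb E\|w(G)-\mu(G)\|^2\le\frac{\kappa^2\sigma_k^2}{\delta k}\sum_{\{x,y\}}\omega_{xy}\|G(x)-G(y)\|^2.$$
If $G$ is $\lambda$-Lipschitz, the sum is at most $\lambda^2$.

For example, $\delta=1$ gives $5k+2$ examples and root mean square error $2\lambda\sigma_k/\sqrt k$. The Lipschitz condition is needed only on average over the edges of the graph.

**Remark 11.** Estimating the average of a scalar Hölder loss, as in [ACH+24], is the case $p=1$. By Theorems 7 and 10, Algorithm 1 with $(1+\varepsilon)s+2$ examples is within a factor $O(\varepsilon^{-5/2}\sqrt{\log n})$ of every adaptive $s$-query algorithm for that problem, on every dataset.

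#### 3.2.2 The Clustering-Based Algorithm

Consider a cluster with center $c$ and average distance $\bar d$ to $c$. The normalized restriction of $\mu$ to this cluster is a mixture of distributions on at most two points, each with average distance exactly $\bar d$ to $c$.

To find the mixture in linear time, repeatedly pair a point closer than $\bar d$ with a point farther than $\bar d$. Remove mass from both, in the ratio that averages to $\bar d$, until one is exhausted. Points at distance exactly $\bar d$ form components by themselves.

> **Algorithm 2: Cluster-Selection$(\mathcal D,\mu,d,\mathcal C)$**
>
> 1. **Input:** clusters $C_1,\dots,C_k$ with centers $c_j\in\mathcal D$, masses $m_j$, costs $\Phi^{(j)}$, and total cost $\Phi>0$.
> 2. For each $j$, draw $N_j=\max(1,\lceil k\Phi^{(j)}/\Phi\rceil)$ independent components of the mixture for $C_j$. Scale each to mass $m_j/N_j$.
> 3. **Output** the sum $w$ of all these components.

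**Theorem 12.** Algorithm 2 outputs a probability vector $w$ with $\mathbb Ew=\mu$, supported on at most $4k$ examples. If $\|G(x)-G(c_j)\|\le d(x,c_j)$ for all $j$ and $x\in C_j$, then
$$\mathbb E\|w(G)-\mu(G)\|^2\le\Phi^2/k.$$

For Euclidean $d$, run Algorithm 2 on a constant-factor approximate $4s$-median solution. By Lemma 6 and Theorem 4, training on its at most $16s$ examples has error $O(\sqrt{\log(2s)})\cdot K\sigma_{2s}/\sqrt s$. For $p\ge\ln n$, Theorem 7 shows that every $s$-query algorithm has worst-case error $\Omega(K\sigma_{2s}/\sqrt s)$.

## 4 Data Selection for Convex Learning

Without smoothness, a model close to $\theta(\mu)$ may still have a large loss. Combining the two algorithms controls the excess risk as well, with no dependence on a condition number.

**Theorem 13.** Let $d$ be Euclidean and $s\ge1$ an integer. Consider $\alpha$-strongly convex losses satisfying Assumption 1. In polynomial time and without queries, one can select $O(s\log\log(4s))$ examples on which a sequence of regularized minimizations yields $\hat\theta$ with
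$$\mathbb EF_\mu(\hat\theta)-\min F_\mu=O\!\left(\frac{\lambda^2\sigma_{2s}^2}{\alpha s}\right).$$
If $p\ge\ln n$, every adaptive $s$-query algorithm has expected excess risk $\Omega(\lambda^2\sigma_{2s}^2/(\alpha s))$ on some such loss.

We do not know whether the $\log\log$ factor in the sample size is necessary.

## A Preliminaries

### A.1 Further Related Work

**Data selection.** Mirzasoleiman et al. [MBL20] bound gradient differences by distances and train on weighted medoids. Their gradient error is of order $\lambda\Phi_s$, without our factor $1/\sqrt s$. The bounds of [CKM+26] concern the current loss, under a different regularity assumption. Inane et al. [IHDM26] study faithfulness to full-data training and select using per-example gradients. Schuller and Ganacim [SG26] minimize an averaged error over label-free unbiased designs. Tran et al. [TGG26] use graph Laplacian eigenvectors to improve on independent sampling for data on manifolds. To our knowledge, no earlier method is optimal up to a constant on every dataset against adaptive algorithms.

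**Lipschitz quadrature.** The closest general result is due to Dereich, Müller-Gronbach and Ritter [DMR06], for scalar functions on a Banach space. They bound the randomized error above by the root mean square quantization error divided by $\sqrt s$. They bound it below by a multiple of $\sqrt s\,\sup_{m\ge4s}(\Phi_{m-1}-\Phi_m)$. These bounds match for regular measures in fixed dimension, but can be far apart in general. Theorems 7 and 10 give matching bounds for vector-valued functions on every finite space. Algorithm 2 is a version of their variance reduction with nonnegative weights. Das and Kempe [DK11] optimize the sampling distribution for a given metric when there is a single scalar query.

**Tools.** Lemma 9 follows [BG17, Ban19], and we include a short proof of the form we need. The rank argument in Theorem 7 adapts the Schur product technique [Vyb20, HKNV22]. Gaussian conditioning is a classical way to handle adaptivity [TWW88]. The duality in Lemma 8 is related to maximum variance unfolding and reweighted eigenvalues [SBXD06, KLT22]. Theorem 4 is analogous to higher-order Cheeger inequalities [LOT12], and its first step uses the radii of [MP03] as in [BCIS05]. Theorem 13 uses stability [BE02] and recursive regularization [All18].

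### A.2 Spread Preliminaries

**Lemma 14.** Let $H$ be $k$-balanced, let $V$ be a subspace of dimension at most $s$, and let $P$ be the orthogonal projection onto $V^\perp$. Then
$$(1-s/k)\,\mu(\|H\|)\le\operatorname{tr}(PM_H)\le\mu(\|PH\|).$$

*Proof.* The first inequality holds because $\operatorname{tr}((I-P)M_H)\le s\|M_H\|_{\rm op}$. For the second, $\operatorname{tr}(PM_H)=\mu(\|PH\|^2/\|H\|)$ and $\|PH\|\le\|H\|$. ∎

Taking $V$ to be the span of one vector $H(x_0)$ gives $(1-1/k)\sigma_k\le\mu(d(\cdot,x_0))$, so $\sigma_k$ is finite. We may assume that $H$ takes values in $\mathbb R^n$. The maximum in Definition 2 is then attained by compactness.

## B Deferred Proofs

### B.1 Proofs of Lemma 6 and Theorem 3

*Proof of Lemma 6.* (a) For gradient descent, the map $\theta\mapsto\theta-\eta\nabla F_w(\theta)$ is a convex combination of $\rho$-Lipschitz maps. With $G_t=\nabla\ell(\theta_t^\mu,\cdot)$, this gives
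$$\|\theta_{t+1}^w-\theta_{t+1}^\mu\|\le\rho\|\theta_t^w-\theta_t^\mu\|+\eta\|w(G_t)-\mu(G_t)\|.$$
Each $G_t$ is $\lambda$-Lipschitz and does not depend on $w$. Minkowski's inequality and induction on $t$ give the claim.

For minimization, let $G=\nabla\ell(\theta(\mu),\cdot)$, so that $\mu(G)=0$. Since $F_w$ is $\alpha$-strongly convex,
$$\alpha\|\theta(w)-\theta(\mu)\|\le\|\nabla F_w(\theta(\mu))\|=\|w(G)-\mu(G)\|.$$

(b) Take $\ell(\theta,x)=\frac\alpha2\|\theta\|^2-\lambda\langle G(x),\theta\rangle$. For minimization, $\theta(\mu)=(\lambda/\alpha)\mu(G)$. For gradient descent, use the same formula with $\alpha=(1-\rho)/\eta$, which may be negative. The step for example $x$ is then $\theta\mapsto\rho\theta+\eta\lambda G(x)$, so $\theta(\mu)=K\mu(G)$. ∎

*Proof of Theorem 3.* If $n\le(1+\varepsilon)s+2$, output $\mu$. Otherwise $k<n$, and we run Algorithm 1 with $\delta=\varepsilon/5$. By Theorem 10, the support has size at most
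$$(1+3\delta+\delta^2)(1+\delta)s+2\le(1+5\delta)s+2.$$
Moreover, $\kappa/\sqrt{\delta k}=\sqrt{1+\delta}\,\delta^{-3/2}/\sqrt s\le13\,\varepsilon^{-3/2}/\sqrt s$. Lemma 6(a) gives part 1.

Part 2 follows from Lemma 6(b) and Theorem 7, using $1-s/k\ge\varepsilon/6$ and $p\ge\ln n$. ∎

### B.2 Proof of Theorem 7

Let $H$ attain $\sigma_k$. Define
$$\Psi(x)=\frac1{\sqrt2}\left(\frac{H(x)H(x)^\top}{\|H(x)\|},\ \|H(x)\|\right),$$
with the Frobenius norm on the first component.

**Step 1: $\Psi$ is 1-Lipschitz.** Let $h,h'$ be the norms of $H(x),H(y)$, and write $\langle H(x),H(y)\rangle=hh'g$ with $|g|\le1$. Then
$$\|\Psi(x)-\Psi(y)\|^2=(h-h')^2+hh'(1-g^2)\le(h-h')^2+2hh'(1-g)=\|H(x)-H(y)\|^2.$$

**Step 2: the mean is far from the span of any $s$ values.** We claim that, for every $S\subseteq\mathcal D$ with $|S|\le s$,
$$\operatorname{dist}\big(\mu(\Psi),\operatorname{span}\Psi(S)\big)\ge\tau:=\frac{(1-s/k)\sigma_k}{2\sqrt s}.\tag{1}$$

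An element of the span has the form $(N,\operatorname{tr}N)/\sqrt2$, where the range of $N$ lies in $V=\operatorname{span}H(S)$. Its difference from $\mu(\Psi)$ is $(X,\operatorname{tr}X)/\sqrt2$, with $X=M_H-N$. Let $P$ project onto $V^\perp$, so that $PN=0$. Lemma 14 and Cauchy–Schwarz give
$$\begin{aligned}(1-s/k)\sigma_k\le\operatorname{tr}(PX)&=\operatorname{tr}X-\operatorname{tr}((I-P)X)\\&\le|\operatorname{tr}X|+\sqrt s\,\|X\|_F\\&\le\sqrt{s+1}\,\big((\operatorname{tr}X)^2+\|X\|_F^2\big)^{1/2}.\end{aligned}$$
Since $2(s+1)\le4s$, this proves (1).

**Step 3: a random instance.** Let $\Gamma$ be a matrix with $p$ rows and independent standard Gaussian entries. Set
$$R=\sqrt p+3\sqrt{\ln n},\qquad G(x)=\Gamma\Psi(x)/R.$$
A standard Gaussian vector $\xi\in\mathbb R^p$ satisfies $\Pr[\|\xi\|>\sqrt p+t]\le e^{-t^2/2}$. By a union bound over pairs, $G$ fails to be 1-Lipschitz with probability at most $\frac12n^{2-9/2}<0.09$.

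Fix the algorithm's random bits. If necessary, extend it arbitrarily to non-Lipschitz inputs, keeping at most $s$ queries. Conditioned on the answers so far, $\Gamma$ is known on the span of the queried vectors $\Psi(x)$ and is standard Gaussian on the orthogonal complement. This follows by induction: the next query is determined by the past, and it reveals $\Gamma$ in at most one new orthogonal direction.

By (1), conditioned on all answers, $\mu(G)$ is therefore Gaussian with covariance $(\tau'/R)^2I_p$ for some $\tau'\ge\tau$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. So the output is within $\tau\sqrt p/(7R)$ of $\mu(G)$ with probability at most
$$\Pr\big[\|\xi\|^2\le p/49\big]\le(e/49)^{p/2}<0.24,$$
by the Chernoff bound for a chi-square variable.

Thus, with probability greater than $2/3$ over $\Gamma$ and the random bits, $G$ is 1-Lipschitz and the error is at least $\tau\sqrt p/(7R)$. By averaging, some fixed 1-Lipschitz $G$ has the required property. ∎

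### B.3 Analysis of the Spectral Algorithm

*Proof of Lemma 8.* Minimize $t$ over $t\in\mathbb R$, $B\succeq0$ and $r\in\mathbb R^{\mathcal D}$, subject to
$$B\preceq\tfrac1k\operatorname{diag}(r/\mu),\qquad r(x)^2\le B_{xx},\qquad\mu(r)\ge1,\qquad B_{xx}+B_{yy}-2B_{xy}\le t\,d(x,y)^2,$$
for all $x$ and all pairs $x\ne y$. This is a semidefinite program.

**Its value is $\sigma_k^{-2}$.** Let $B$ be the Gram matrix of a map $H$. The nonzero eigenvalues of $M_H$ are those of the Gram matrix of the vectors $\sqrt{\mu(x)/\|H(x)\|}\,H(x)$, taken over $H(x)\ne0$. Hence
$$\|M_H\|_{\rm op}\le1/k\iff B\preceq\tfrac1k\operatorname{diag}(\|H\|/\mu).$$
At a feasible point, $r\le\|H\|$. So $\|M_H\|_{\rm op}\le1/k$ and $\operatorname{tr}M_H\ge1$. Thus $H$ is $k$-balanced and $\sqrt t$-Lipschitz, which gives $\sqrt t\,\sigma_k\ge1$. Conversely, a maximizer in Definition 2, divided by $\sigma_k$, is feasible with $r=\|H\|$ and $t=\sigma_k^{-2}$.

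**It is strictly feasible.** Choose $b\in(1/n,1/k)$ and set $r(x)=b/\mu(x)$. Take $B$ diagonal with $r(x)^2<B_{xx}<r(x)/(k\mu(x))$, and take $t$ large. In particular, $\sigma_k>0$.

**Duality.** By Slater's condition there are optimal multipliers $Z\succeq0$, $a\ge0$, $\gamma\ge0$ and $\omega\ge0$ for the four groups of constraints. The Lagrangian is
$$\gamma+t\Big(1-\sum_{\{x,y\}}\omega_{xy}d(x,y)^2\Big)+\langle L+Z-A,B\rangle+\sum_x\big(a(x)r(x)^2-b_xr(x)\big),$$
where $b_x=\gamma\mu(x)+Z_{xx}/(k\mu(x))$. Its infimum over $t$, $B\succeq0$ and $r$ equals $\sigma_k^{-2}$.

Finiteness of the infimum forces $\sum\omega_{xy}d(x,y)^2=1$ and $A\preceq L+Z$. Setting $B=0$ and $r=0$ shows that $\gamma>0$. Hence $b_x>0$, and finiteness also forces $a(x)>0$. Minimizing over $r$ gives
$$\sum_x\frac{b_x^2}{4a(x)}=\gamma-\sigma_k^{-2}.$$
Since $b_x^2\ge4\gamma Z_{xx}/k$, we obtain $\operatorname{tr}(A^{-1}Z)\le k$. Since $b_x^2\ge\gamma^2\mu(x)^2$, we obtain
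$$\sum_x\frac{\mu(x)^2}{a(x)}\le\frac{4(\gamma-\sigma_k^{-2})}{\gamma^2}\le\sigma_k^2.$$
The last inequality is equivalent to $(\gamma\sigma_k-2/\sigma_k)^2\ge0$. ∎

*Proof of Lemma 9.* For a matrix $U$, let $\operatorname{diag}U$ denote its diagonal part. Start at $w=\mu$. At each stage, let $I=\{x:0<w(x)<u(x)\}$, and stop if $|I|<(1+\delta)m$. Otherwise, the space $W_I$ of vectors in $W$ supported on $I$ has dimension at least $|I|-m\ge|I|/\kappa$.

We claim there is $U\succeq0$ of trace one, with range in $W_I$, such that $U\preceq\kappa\operatorname{diag}U$. If not, the compact convex set of the matrices $\kappa\operatorname{diag}U-U$ is disjoint from the positive semidefinite cone on $\mathbb R^I$. Separation gives $Y\succeq0$ whose inner product with all of them is negative. By compactness, we may perturb $Y$ to be positive definite. Taking $U$ of rank one yields
$$v^\top Yv>\kappa\,v^\top(\operatorname{diag}Y)v\qquad\text{for all nonzero }v\in W_I.$$
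So $(\operatorname{diag}Y)^{-1/2}Y(\operatorname{diag}Y)^{-1/2}$ has at least $|I|/\kappa$ eigenvalues above $\kappa$. This is impossible, because it is positive definite with trace $|I|$.

Find $U$ by semidefinite programming, and write $U=\sum_jv_jv_j^\top$ with nonzero $v_j\in W_I$. Let $t_j^+,t_j^->0$ be the largest steps from $w$ along $v_j$ and $-v_j$ that stay in the box $[0,u]$. Choose $j$ with probability proportional to $1/(t_j^+t_j^-)$. Move by $t_j^+v_j$ with probability $t_j^-/(t_j^++t_j^-)$, and by $-t_j^-v_j$ otherwise.

Given $j$, the step has mean zero and covariance $t_j^+t_j^-v_jv_j^\top$. Averaged over $j$, its covariance is a positive multiple of $U$. Each step removes a coordinate from $I$, so there are at most $n$ steps.

The process is a martingale. Hence $\mathbb Ew=\mu$ and the covariances of the steps add, giving $\operatorname{Cov}(w)\preceq\kappa\operatorname{diag}\operatorname{Cov}(w)$. Finally, $w(x)^2\le u(x)w(x)$ implies $\operatorname{Var}w(x)\le\mu(x)(u(x)-\mu(x))$. ∎

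*Proof of Theorem 10.* **Size.** Lemma 8 gives $I-\tilde L\preceq A^{-1/2}ZA^{-1/2}$. Therefore
$$(1-1/\kappa)\operatorname{rank}\Pi\le\operatorname{tr}\big(\Pi(I-\tilde L)\big)\le\operatorname{tr}(A^{-1}Z)\le k.$$
So $\operatorname{rank}\Pi\le(1+\delta)k$, and Lemma 9 applies with $m=(1+\delta)k+1$. At most $(1+\delta)^2k+2$ coordinates of $w$ lie strictly between their bounds. The number of coordinates with $w(x)=u(x)$ is at most
$$\sum_x\frac{w(x)}{u(x)}=\sum_x\frac{\mu(x)}{u(x)}\le\frac{\delta k}{Q}\sum_x\frac{\mu(x)^2}{a(x)}=\delta k.$$

**Total weight.** The vector $A^{1/2}\mathbf 1$ lies in the kernel of $\tilde L$, hence in the range of $\Pi$. It is therefore orthogonal to $A^{-1/2}(w-\mu)$. This says that $\sum_xw(x)=1$.

**Error.** Let $\Sigma=\operatorname{Cov}(A^{-1/2}w)$. Since $\mu(x)(u(x)-\mu(x))=Qa(x)/(\delta k)$, Lemma 9 gives $\Sigma\preceq\frac{\kappa Q}{\delta k}I$. We also have $\Pi\Sigma=0$ by the definition of $W$, and $I-\Pi\preceq\kappa\tilde L$ by the definition of $\Pi$. Hence
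$$\Sigma=(I-\Pi)\Sigma(I-\Pi)\preceq\frac{\kappa Q}{\delta k}(I-\Pi)\preceq\frac{\kappa^2Q}{\delta k}\tilde L.$$
As $Q\le\sigma_k^2$, we conclude that $\operatorname{Cov}(w)\preceq\frac{\kappa^2\sigma_k^2}{\delta k}L$. Apply this to each coordinate of $G$ and sum. The final claim follows from $\sum\omega_{xy}d(x,y)^2=1$. ∎

### B.4 Proof of Theorem 4

**Upper bound.** Let $H$ attain $\sigma_{2k}$, and let $V$ be spanned by its values at $k$ optimal centers. Lemma 14 gives $\sigma_{2k}/2\le\mu(\operatorname{dist}(H,V))\le\Phi_k$.

**Lower bound.** We may assume $2k<n$, since otherwise $\Phi_{2k}=0$.

*Step 1: local radii.* For $t>0$, define $r(x)>0$ by
$$\sum_y\mu(y)\,(r(x)-d(x,y))_+=t.\tag{2}$$
The function $r$ is 1-Lipschitz by the triangle inequality, and it depends continuously on $t$. The ratio $\mu(r)/t$ equals $n$ for small $t$ and tends to $1$ as $t\to\infty$. Choose $t$ so that $\mu(r)=2kt$.

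Scan the points in nondecreasing order of $r$. Make $x$ a center if no earlier center lies within distance $2r(x)$. The resulting cost is at most $2\mu(r)$, and the balls of radius $r(c)$ around the centers $c$ are disjoint. By (2) and $r(y)\ge r(c)-d(c,y)$, each ball contributes at least $t$ to $\mu(r)$. There are thus at most $2k$ centers, and
$$\Phi_{2k}\le2\mu(r).\tag{3}$$

*Step 2: a Lipschitz map with norms $r$.* Let $q=61\ln(4k)$, and consider the kernel
$$\left(\frac{2r(x)r(y)}{r(x)^2+r(y)^2+d(x,y)^2}\right)^q=(1+\Delta_{xy})^{-q},\qquad\Delta_{xy}=\frac{d(x,y)^2+(r(x)-r(y))^2}{2r(x)r(y)}.$$
Up to a positive constant, it equals
$$\int_0^\infty v^{q-1}\,\big(r(x)^qe^{-vr(x)^2}\big)\big(r(y)^qe^{-vr(y)^2}\big)\,e^{-v\,d(x,y)^2}\,dv.$$
Gaussian kernels on Euclidean spaces are positive semidefinite, so this kernel is too. Its diagonal is $1$. It is therefore the Gram matrix of unit vectors $\varphi(x)$.

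Set $H(x)=r(x)\varphi(x)$. Using $1-(1+\Delta)^{-q}\le q\Delta$,
$$\|H(x)-H(y)\|^2\le(r(x)-r(y))^2+2r(x)r(y)\,q\Delta_{xy}\le(1+2q)\,d(x,y)^2.$$

*Step 3: $H$ is $k$-balanced.* The nonzero eigenvalues of $M_H$ are those of the nonnegative matrix with entries $\langle\varphi(x),\varphi(y)\rangle\mu(y)r(y)$. It suffices to bound each row sum by $\mu(r)/k$. Fix $x$.

- If $d(x,y)\le r(x)/5$, then $r(y)\le\frac65r(x)\le\frac32(r(x)-d(x,y))$. By (2), these terms contribute at most $3t/2=3\mu(r)/(4k)$.
- Otherwise $r(x)<5d(x,y)$ and $r(y)<6d(x,y)$, so $\Delta_{xy}\ge1/60$. The inner product is then at most $e^{-q/61}=1/(4k)$. These terms contribute at most $\mu(r)/(4k)$.

Thus $\sigma_k\ge\mu(r)/\sqrt{1+2q}$. The lower bound follows from (3) and $2\sqrt{1+2q}\le23\sqrt{\ln(4k)}$.

**Tightness.** Let $\mathcal D=\{-1,1\}^m$ with uniform weights and Euclidean distance, where $m\ge20$ is even. Let $k=2^{m/2+1}$. We use the bound $\sum_{i\le bm}\binom mi\le2^{h(b)m}$ for $b\le1/2$, where $h$ is the binary entropy.

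A Hamming ball of radius $m/20$ has at most $2^{0.29m}$ points. Since $2k\le2^{0.6m}$, any $2k$ such balls cover at most half of the cube. Hence $\Phi_{2k}\ge\sqrt{m/20}$.

Now let $H$ attain $\sigma_k$, with vector-valued Fourier coefficients $\hat H(I)$ for $I\subseteq[m]$. Write $x^{\oplus i}$ for $x$ with coordinate $i$ flipped. Parseval's identity gives
$$\sum_I|I|\,\|\hat H(I)\|^2=\frac14\sum_{i=1}^m\mathbb E_x\|H(x)-H(x^{\oplus i})\|^2\le m.$$
Let $V$ be spanned by the coefficients with $|I|\le m/10$. Its dimension is at most $2^{m/2}=k/2$. By Lemma 14 and Cauchy–Schwarz,
$$\frac{\sigma_k}2\le\mu(\operatorname{dist}(H,V))\le\Big(\sum_{|I|>m/10}\|\hat H(I)\|^2\Big)^{1/2}\le\sqrt{10}.$$
So $\sigma_k\le7$. ∎

### B.5 The Clustering-Based Algorithm and Convex Learning

*Proof of Theorem 12.* There are $\sum_jN_j\le2k$ components, each on at most two points. By construction, their sum is a probability vector with mean $\mu$.

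Index the scaled components as $w_i$. Each has a deterministic mass $b_i$, center $c(i)$ and cost $\phi_i=w_i(d(\cdot,c(i)))$. We have $\phi_i\le\Phi/k$ and $\sum_i\phi_i=\Phi$. For every outcome,
$$\|w_i(G)-b_iG(c(i))\|\le\phi_i.\tag{4}$$
By independence, $\mathbb E\|w(G)-\mu(G)\|^2\le\sum_i\phi_i^2\le\Phi^2/k$. ∎

**Lemma 15.** For every $\alpha$-strongly convex loss satisfying Assumption 1, the output of Algorithm 2 satisfies
$$\mathbb EF_\mu(\theta(w))-\min F_\mu\le\frac{2\lambda^2\Phi^2}{\alpha k}.$$

*Proof.* Let $w^{(i)}$ be obtained from $w$ by replacing $w_i$ with an independent copy $w_i'$. Apply (4) to the gradients: the function $f_i=F_{w_i'}-F_{w_i}$ is $2\lambda\phi_i$-Lipschitz in $\theta$. Since $F_{w^{(i)}}=F_w+f_i$, strong convexity gives $\|\theta(w)-\theta(w^{(i)})\|\le2\lambda\phi_i/\alpha$.

Exchanging $w_i$ and $w_i'$ shows that $\mathbb Ef_i(\theta(w^{(i)}))=-\mathbb Ef_i(\theta(w))$. Hence
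$$\begin{aligned}\mathbb E[F_\mu(\theta(w))-F_w(\theta(w))]&=\sum_i\mathbb Ef_i(\theta(w))\\&=\frac12\sum_i\mathbb E\big[f_i(\theta(w))-f_i(\theta(w^{(i)}))\big]\le\frac{2\lambda^2}{\alpha}\sum_i\phi_i^2.\end{aligned}$$
Finally, $\sum_i\phi_i^2\le\Phi^2/k$ and $\mathbb EF_w(\theta(w))\le\mathbb EF_w(\theta(\mu))=\min F_\mu$. ∎

*Proof of Theorem 13.* Let $k=2s$. The excess risk is at least $\frac\alpha2\|\hat\theta-\theta(\mu)\|^2$, so the lower bound follows from Lemma 6(b) and Theorem 7.

For the upper bound, assume $n>5k+2$, as otherwise we select everything. Let $J=\lceil\log_2\ln(4k)\rceil$. Draw the following samples independently:

- $w^1,\dots,w^J$ from Algorithm 1 with parameters $k$ and $\delta=1$;
- $w^{J+1}$ from Algorithm 2, using a constant-factor approximate $2k$-median solution [MP03].

Together they contain $O(kJ)$ examples. By Theorem 4, the clustering has cost $\Phi$ with $\Phi^2=O(2^J\sigma_k^2)$.

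Set $\ell_0=\ell$. For $j=1,\dots,J+1$, let $\theta_j$ minimize the $w^j$-average of $\ell_{j-1}$, and define
$$\ell_j(\theta,x)=\ell_{j-1}(\theta,x)+2^{j-2}\alpha\|\theta-\theta_j\|^2.$$
Output $\hat\theta=\theta_{J+1}$.

The loss $\ell_j$ is $2^j\alpha$-strongly convex, satisfies Assumption 1 with the same $\lambda$, and is independent of $w^{j+1}$. Let $F^j$ be its $\mu$-average, with minimizer $\theta_j^*$. Set $\Delta^2=4\lambda^2\sigma_k^2/k$. For $1\le j\le J$, Theorem 10 and Lemma 6(a), applied conditionally on the earlier samples, give
$$\mathbb E\|\theta_j-\theta_{j-1}^*\|^2\le\frac{\Delta^2}{(2^{j-1}\alpha)^2}.$$
Evaluating $F^j$ at $\theta_{j-1}^*$ therefore yields
$$\mathbb E\min F^j\le\mathbb E\min F^{j-1}+\frac{\Delta^2}{2^j\alpha}.$$
Summing over $j$, we get $\mathbb E\min F^J\le\min F_\mu+\Delta^2/\alpha$.

Since $F_\mu\le F^J$ pointwise, Lemma 15 applied to $\ell_J$ with $2k$ centers gives
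$$\mathbb EF_\mu(\hat\theta)\le\mathbb EF^J(\hat\theta)\le\min F_\mu+\frac{\Delta^2}{\alpha}+\frac{\lambda^2\Phi^2}{2^J\alpha k}=\min F_\mu+O\!\left(\frac{\lambda^2\sigma_k^2}{\alpha k}\right).\qquad∎$$
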